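# Optimal Survey Design, up to Constants, for Discrete Remotely Sensed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Images are cheap and surveys are expensive. We ask how precisely a treatment effect can be learned from $N$ images and $n$ surveys, when the researcher chooses whom to survey after seeing the images and the earlier answers. The outcome takes finitely many values, each occurring in every arm. The sensor is stable and relevant, but otherwise arbitrary. Once $n$ and $N/n$ exceed a constant, an explicit convex program gives the length of the shortest honest confidence interval at every such distribution, up to constants. One algorithm attains this length from any fixed-dimensional image representation in which outcome probabilities are linear, and its coverage holds for every representation. With three or more outcome values, two design choices become decisive. The first is the set of arms. A two-arm experiment with a monotone likelihood ratio shift is held to the rate $n^{-1/2}$ whenever some images rule out no outcome. An additional arm that is never surveyed can improve the rate to $n^{-1}+N^{-1/2}$. The second is the number of survey waves. Order $\log\log n$ waves suffice for optimality, and in the worst case that many are necessary.

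Keywords: Experimental design, data fusion, remote sensing, two-phase sampling, honest inference.

## 1 Introduction

The promise of remote sensing for program evaluation is that images can stand in for surveys. A researcher who plans an experiment therefore needs to know how many surveys remain necessary, where to conduct them, and how the answer depends on the sensor and the treatment arms.

Rambachan, Singh, and Viviano (2025) supply the model in which to ask this question. They treat the remotely sensed variable (RSV) as a consequence of the outcome, with a conditional distribution that is stable across samples. They identify the treatment effect and obtain root-$n$ inference from any relevant representation of the RSV. Their labeled sample is taken as given, and they close by posing the joint design of treatment assignment, outcome collection, and sensors as an open problem. We characterize the precision that any choice of arms, sensor, and sample sizes can deliver, up to constant factors, when the outcome is discrete.

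Our main contribution is a formula for this precision, which we call the survey–image frontier. Under stability, overlap, and relevance, no adaptive survey design beats the frontier by more than a constant. The bound holds distribution by distribution and in finite samples. Its constant does not depend on the dimension of the image or the size of the effect.

Our second contribution is a procedure that attains the frontier once $n$ and $N/n$ exceed a constant. It surveys a single group, and it has finite-sample coverage for any representation of the image. It is optimal when outcome probabilities are linear in the representation. If the researcher simply bins the output of a black-box predictor, linearity holds automatically for the binned sensor.

The frontier shows that a sensor cannot be judged separately from the arms. Let the outcome take three values, let treatment shift it with a monotone likelihood ratio, and let the sensor reveal it exactly 99% of the time and be blank otherwise. With two arms, length $\varepsilon$ requires order $\varepsilon^{-2}$ surveys, however many images there are. Now add a third arm whose outcome distribution is linearly independent of the others. This arm is never surveyed and does not enter the estimand. Yet order $\varepsilon^{-1}$ surveys and $\varepsilon^{-2}$ images suffice. They also suffice for some sensors that never reveal the outcome. We give an exact criterion for this phenomenon, for sensors with some fully ambiguous images.

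Finally, the frontier cannot be reached in a bounded number of trips to the field. Our procedure uses at most $\log_2\log_2 n+3$ survey waves. Already with three outcome values, any procedure that is uniformly optimal up to a constant needs order $\log\log n$ waves.

We do not optimize constants. We also do not treat continuous outcomes, covariates, or direct effects of treatment on the image.

### 1.1 Related Work

Choosing which units to measure from cheap first-phase data goes back to Neyman (1938). Recent work combines this idea with prediction-powered inference (Angelopoulos et al., 2023; Zrnic and Candès, 2024; Kluger and Bates, 2026; Ma and Candès, 2026). These methods reduce the variance of a root-$n$ estimator without assuming a stable sensor. We borrow their use of a pilot followed by inverse probability weighting. Under stability, the design changes the rate itself.

Stability is called label shift in machine learning. Lee et al. (2023) index the influence functions for a target mean by conditionally unbiased functions of the features, and our frontier optimizes over the same objects. Li et al. (2026) construct confidence regions for importance weights from matrix constraints, as we do in one step. Both take the labeled sample as given. Zhao et al. (2021) choose labels under label shift in order to train a classifier.

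Without surveys, our model is a finite mixture with an exclusion restriction. It is partially identified (Henry et al., 2014), and it becomes identified under assumptions on tails or zeros (Scott et al., 2013; Jochmans et al., 2017). Krone and Kubjas (2021) relate zero patterns to uniqueness of nonnegative factorizations. Our coverage guarantee assumes no such structure. Surveys certify it when it is present, using the familiar fact that a zero probability can be bounded at rate $1/n$ (Hanley and Lippman-Hand, 1983).

The duality behind our lower bound follows Elfving (1952), Donoho and Liu (1991), and Polyanskiy and Wu (2019). The pilot uses the exchange argument of Fedorov (1972). Doubly exponential schedules and $\log\log n$ round bounds are known in batched bandits (Perchet et al., 2016; Gao et al., 2019).

## 2 Model and Assumptions

### 2.1 Goal: Precision from a Limited Survey

There are $N$ independent and identically distributed units $(S_i,Y_i,R_i)$. The group $S\in\{1,\dots,J\}$ is a treatment arm or an observational sample, and the shares $p_j=\Pr(S=j)>0$ are known. One group, denoted $o$, is available for surveys; it may be the control arm. The outcome $Y$ takes $K\ge2$ values in a set $\mathcal Y\subset[0,1]$, normalized to contain $0$ and $1$. The RSV $R$, or "image," takes values in any measurable space.

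**Definition 1** (Parameter). For known weights with $\max_j|\lambda_j|=1$, let $\theta=\sum_j\lambda_j\mathbb E(Y\mid S=j)$.

With weights $1$ and $-1$ on two randomized arms, $\theta$ is the average treatment effect.

**Definition 2** (Procedure). A procedure observes $(S_i,R_i)$ for all $N$ units. It then surveys at most $n$ units, learning their outcomes, and reports an interval $\mathrm{CI}$. Its choices may be random and may depend on everything observed so far. It has $r$ *waves* if it chooses the surveyed units in $r$ batches.

Our lower bounds allow surveys in every group. Our procedure surveys only group $o$.

We use the notation
$$\pi_j(y)=\Pr(Y=y\mid S=j),\quad \mu_y=\Pr(Y=y),\quad a_{jy}=\Pr(S=j\mid Y=y),$$
$$m_y(R)=\Pr(Y=y\mid R),\qquad \delta=\sum_j\lambda_j\pi_j,\qquad c_{jy}=\lambda_jy/p_j .$$
Thus $\delta\in\mathbb R^K$ is the effect on the outcome distribution, and $\theta=\mathbb E(c_{SY})$. The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm, or the length of an interval, and $\|h\|_2^2=\mathbb E|h(R)|^2$.

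### 2.2 Main Assumption: A Stable Sensor

**Assumption 1** (Stability). $S\perp\!\!\!\perp R\mid Y$, and $\Pr(S=o,Y=y)>0$ for all $y$.

This is the model of Rambachan et al. (2025) without direct effects or covariates. Let $\mathcal P$ be the set of distributions that satisfy it and have shares $p$. Fix $\alpha\in(0,1/4)$. A procedure is *honest* if $\Pr(\theta\in\mathrm{CI})\ge1-\alpha$ for every $P\in\mathcal P$.

**Assumption 2** (Overlap and relevance). For some $\kappa>0$:

i. Overlap: $\Pr(S=j,Y=y)\ge\kappa$ for all $j,y$.

ii. Relevance: the smallest eigenvalue of $\mathbb E(mm^\top)$ is at least $\kappa$.

Let $\mathcal P_\kappa\subset\mathcal P$ be the corresponding class. Relevance quantifies linear independence of the $K$ distributions of $R\mid Y=y$. We use Assumption 2 to evaluate length, never to establish coverage. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $(J,K,\kappa,\alpha)$.

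## 3 Main Result: The Survey–Image Frontier

Call a square-integrable function $h(R)\in\mathbb R^J$ a *decoder* if
$$\mathbb E\{h_j(R)\mid Y=y\}=c_{jy}\quad\text{for all }j,y .$$
By stability, $\mathbb E\{h_S(R)\}=\theta$. A researcher who knew a decoder would need no surveys. Surveys serve to verify that a candidate decoder is unbiased. The sensitivity of its bias to an error in $m_y(R)$ is
$$u_y(R)=\sum_ja_{jy}\{h_j(R)-c_{jy}\}.$$

**Definition 3** (Frontier). For $\eta\in[1/n,1]$, let
$$\Phi_\eta(n,N)=\inf_{\text{decoders }h}\left[\frac{\|h\|_2}{\sqrt N}+\sum_y\mathbb E\left\{\sqrt{\frac{m_y(R)+\eta}{n}}\;|u_y(R)|\right\}\right].\tag{1}$$
The frontier is $\Phi=\Phi_{1/n}$. We write $\Phi(n,\infty)$ for its decreasing limit in $N$.

The first term is sampling noise in the images. The second is the cost of verification. It is an $L^1$ norm because surveys can be sent wherever $u$ is large. Its weight falls from $n^{-1/2}$ to $n^{-1}$ on images that rule out the outcome $y$.

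**Lemma 1** (Range of the frontier). For $P\in\mathcal P_\kappa$,
$$N^{-1/2}+|\delta|\sqrt{\eta/n}\;\lesssim\;\Phi_\eta(n,N)\;\lesssim\;N^{-1/2}+|\delta|\,n^{-1/2}.$$

**Theorem 1** (No design beats the frontier). There is $c=c(J,K,\kappa,\alpha)>0$ such that, for all $n,N\ge1$, every honest procedure, and every $P\in\mathcal P_\kappa$,
$$\Pr\{|\mathrm{CI}|\ge c\,\Phi(n,N)\}\ge1-3\alpha .$$

The theorem applies even to an honest procedure that is tailored to $P$. The next section gives the matching upper bound.

## 4 Estimation and Inference

### 4.1 Choice of Representation

The researcher supplies a representation $T(R)\in\mathbb R^d$, fixed or trained on separate data, and a tolerance $\eta\in[1/n,1]$.

**Assumption 3** (Linear calibration). There are unknown vectors $\beta_y$ with $|m_y(R)-\beta_y^\top T(R)|\le\eta$ almost surely, for all $y$.

This assumption affects length only. It holds with zero error in three cases.

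i. $T=m$. Hence every distribution has a suitable representation with $d=K$.

ii. The $\pi_j$ span $\mathbb R^K$ and $T(R)=\Pr(S=\cdot\mid R)$. Then $T=Am$, where $A=(a_{jy})$ has full column rank. Learning this representation requires no outcomes.

iii. The output of any predictor is sorted into $d$ bins, the bin is treated as the RSV, and $T$ lists the bin indicators. The relevant frontier is then that of the binned sensor.

### 4.2 Algorithm

To *visit* unit $i$ is to read the vector $Z_i$ with entries $Z_{iy}=1\{S_i=o,Y_i=y\}$. A visit costs a survey only if $S_i=o$. Let $x_{iy}=\mathbb E(Z_{iy}\mid R_i)=a_{oy}m_y(R_i)$, and let $W$ have entries $w_{jy}=a_{jy}/a_{oy}$. Stability gives, unit by unit,
$$\Pr(S_i=j,Y_i=y\mid R_i)=w_{jy}x_{iy}.\tag{2}$$
For any $J\times K$ matrix $W'$ and vector $h\in\mathbb R^J$, define
$$\bar\delta_y(W')=\sum_j\frac{\lambda_jw'_{jy}}{p_j},\qquad g_y(W')=y\,\bar\delta_y(W'),\qquad \psi_y(h,W')=\sum_jw'_{jy}(h_j-c_{jy}),$$
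$$\Omega(h,W')=n^{-1/2}\{|\psi(h,W')|+|\bar\delta(W')|\}+N^{-1/2}(1+|h|).$$

**Algorithm 1** (Design and inference). Set $\gamma=\alpha/10$. Split the units into fixed halves $I_1,I_2$, where $I_2$ has $M=\lfloor N/2\rfloor$ units.

1. *Pilot.* Visit at most $n/3$ units by the rule in Appendix B.1. It returns estimates $\hat x_i\in[0,1]^K$ for the unvisited units $U_1\subset I_1$ and $U_2\subset I_2$.

2. *Bound the ratios.* Let $N_1$ be the size of $U_1$, and visit a simple random sample of $n_1=\lfloor n/3\rfloor$ of its units. Let $\hat G$ be the sample average of $Z_i\hat x_i^\top$. Let $\hat B_{jy}$ be the average of $1\{S_i=j\}\hat x_{iy}$ over all of $U_1$. Define
$$\mathcal W=\Big\{W':\ |W'G'-\hat B|^2\le\tfrac{K}{\gamma N_1}\text{ for some }G'\text{ with }|G'-\hat G|^2\le\tfrac{K}{\gamma n_1}\Big\},$$
and choose any $\hat W\in\mathcal W$.

3. *Choose a decoder.* Choose $(h_i)_{i\in U_2}$ to minimize $\mathcal C(h,\hat W)$, where
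$$\mathcal C(h,W')=\frac1M\Big(\sum_{U_2}|h_i|^2\Big)^{1/2}+\frac1{M\sqrt n}\sum_{U_2}\sum_y\sqrt{\hat x_{iy}+\eta}\;|\psi_y(h_i,W')|,$$
subject to $\sum_{U_2}\hat x_{iy}(h_{ij}-c_{jy})=0$ for all $j,y$.

4. *Verify it.* For $i\in U_2$, set
$$z_i=\sum_y\sqrt{\hat x_{iy}+\eta}\;|\psi_y(h_i,\hat W)|+\Omega(h_i,\hat W),\qquad q_i=\min\Big\{1,\frac{nz_i}{6\sum_{U_2}z_{i'}}\Big\}.$$
Draw independent $\xi_i\sim\mathrm{Bernoulli}(q_i)$, and visit the units with $\xi_i=1$.

5. *Report.* With $X_i(W')=(\xi_i/q_i)Z_i^\top\psi(h_i,W')$, let
$$\hat\theta(W')=\frac1M\Big[\sum_{U_2}\{h_{iS_i}-X_i(W')\}+\sum_{I_2\setminus U_2}Z_i^\top g(W')\Big],$$
$$s(W')=\frac3{\gamma M}\Big[\Big(\sum_{U_2}|h_i|^2\Big)^{1/2}+\Big(\sum_{U_2}X_i(W')^2\Big)^{1/2}+\max_{U_2}\frac{|\psi(h_i,W')|}{q_i}+\sqrt M\,|g(W')|\Big].$$
Report the smallest closed interval that contains $\hat\theta(W')\pm s(W')$ for all $W'\in\mathcal W$.

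If $\mathcal W$ is empty, Step 3 is infeasible, or $\sum\xi_i>n/3$, stop without further visits and report $[-J,J]$.

### 4.3 Robustness and Optimality

**Theorem 2** (The frontier is attained). Let $n_0\le n\le N/2$, where $n_0$ depends only on $(K,d,\alpha)$. Algorithm 1 surveys at most $n$ units, in at most $\log_2\log_2n+3$ waves.

i. It is honest for every representation $T$.

ii. There is $C=C(J,K,d,\kappa,\alpha)$ such that, if $P\in\mathcal P_\kappa$, Assumption 3 holds, $\eta\le1/C$, and $N\ge Cn$, then
$$\Pr\{|\mathrm{CI}|\le C\,\Phi_\eta(n,N)\}\ge1-\alpha .$$

Take $\eta=1/n$ and $T=m$. Theorems 1 and 2 then show that, for $n$ and $N/n$ above a constant, $\Phi(n,N)$ is the order of the shortest honest interval at every $P\in\mathcal P_\kappa$. Any other exactly calibrated representation of fixed dimension attains the same order.

## 5 Treatment Arms and Survey Waves

### 5.1 Additional Arms can Replace Surveys

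Let $\mathcal V$ be the linear span of $\pi_1,\dots,\pi_J$. It summarizes the arms. Let $\mathcal L$ be the support of the likelihood vector $L(R)=\{m_y(R)/\mu_y\}_y$. It summarizes the sensor. The estimand is summarized by
$$\zeta_y=y\,\delta_y,\qquad\Gamma_{yy'}=(y'-y)\,\delta_y .$$
In this subsection $P$ is fixed, and constants may depend on it.

**Theorem 3** (When the rate is $1/n$). Let $P\in\mathcal P_\kappa$ and $\delta\ne0$. Suppose some images rule out nothing: $\Pr\{\min_ym_y(R)>0\}>0$.

i. If $\zeta\notin\mathcal V$, then $\Phi(n,N)\asymp n^{-1/2}$ for $n\le N\le\infty$.

ii. $\Phi(n,\infty)\asymp n^{-1}$ if and only if
$$\Gamma\in\operatorname{span}\{vL^\top:\ v\in\mathcal V,\ L\in\mathcal L,\ v_yL_y=0\text{ for all }y\}.\tag{3}$$

iii. If (3) holds and $\mathcal L$ is finite, then $\Phi(n,N)\asymp n^{-1}+N^{-1/2}$.

**Corollary 1** (Arms and sensors). Maintain the conditions of Theorem 3.

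i. Suppose $K\ge3$, $J=2$, $\lambda=(-1,1)$, and $\pi_2(y)/\pi_1(y)$ is monotone in $y$. Then $\zeta\notin\mathcal V$, whatever the sensor.

ii. Suppose $\mathcal L$ meets every coordinate axis. Then (3) holds if and only if $\zeta\in\mathcal V$.

iii. Suppose $\mathcal V=\mathbb R^K$. Then (3) holds if and only if, for each $y$ with $\delta_y\ne0$, the vector $(y'-y)_{y'}$ lies in the span of $\{L\in\mathcal L:L_y=0\}$.

With a binary outcome, any two distinct arms already span $\mathbb R^2$. For their contrast, (3) says that the likelihood ratio of the sensor is unbounded in both directions, a form of the tail condition of Jochmans et al. (2017). With more outcome values, images that reveal the outcome are neither necessary nor sufficient.

**Example 1** (Three poverty levels). Let $K=3$. Sensor A reveals $Y$ with probability $0.99$ and is otherwise blank. Sensor B has seven possible images. Their probability vectors across the three outcomes are $(1,1,1)/7$ and the six permutations of $(0,1,2)/7$. Sensor B can rule out a level, but it never reveals one. Table 1 follows from Theorem 3 and Corollary 1. ▲

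Table 1: Order of the frontier in Example 1, for $n\le N$ and $\delta\ne0$.

| Experiment | Sensor A | Sensor B |
|---|---|---|
| Two arms, monotone likelihood ratio | $n^{-1/2}$ | $n^{-1/2}$ |
| Three linearly independent arms | $n^{-1}+N^{-1/2}$ | $n^{-1}+N^{-1/2}$ |

Every rate between these extremes also occurs, even with unlimited images.

**Proposition 1** (Intermediate rates). For each $b\in[1/2,1)$, some distribution with $K=J=3$ satisfies Assumptions 1 and 2 and has $\Phi(n,\infty)\asymp n^{-b}$.

### 5.2 Optimal Surveys Require Many Waves

The valuable surveys are at images that nearly rule out an outcome. These images must first be located, and the search can have many scales.

**Theorem 4** (Waves). Let $\mathcal Y=\{0,\frac12,1\}$, $J=3$, $p_j=1/3$, and $\lambda=(-1,1,0)$. There are constants $\kappa,c,C>0$, depending only on $\alpha$, with the following property. Suppose $r\ge1$ and
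$$\Lambda:=\big\lfloor n^{1/(2\cdot11^r)}\big\rfloor\ge C .$$
Then there is a finite family in $\mathcal P_\kappa$ whose members share one distribution of $(S,R)$ and satisfy Assumption 3 exactly with $T=\Pr(S=\cdot\mid R)$. For all sufficiently large $N$, every honest procedure with $r$ waves has, at some member of the family,
$$\Pr\{|\mathrm{CI}|\ge c\,\Lambda\,\Phi(n,N)\}\ge1-3\alpha .$$

Any fixed number of waves therefore loses a power of $n$. Staying within a constant of the frontier requires $r\ge\log_{11}\log n-O(1)$, even if the distribution of $(S,R)$ is known. Theorem 2 matches this order.

## 6 Recommendations for Practice

Our results suggest three steps for researchers with a discrete outcome and a defensible stability assumption.

**Step 1: Choose arms and sensors together.** Compare candidate designs through (1), since predictive accuracy alone does not determine the rate. Additional arms or sites can reduce the order of the survey budget when they move the outcome distribution in new directions.

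**Step 2: Collect images before choosing whom to survey.** The conditional restriction (2) holds unit by unit, so selection on images does not compromise coverage.

**Step 3: Plan for return visits.** Early waves locate the images that exclude outcomes. The final wave verifies the decoder built from them.

The constants in Algorithm 1 are conservative. Sharp constants, continuous outcomes, and sensors that are only approximately stable remain open.

# Appendix Materials

Appendix A proves the lower bound, and Appendix B analyzes Algorithm 1. Appendices C and D prove the results of Section 5. Throughout,
$$\phi(R)=\{\mathbb E(mm^\top)\}^{-1}m(R),\qquad\rho_y=\sqrt{(m_y+1/n)/n}.$$
Thus $\mathbb E(\phi m^\top)=I$, $|\phi|\le1/\kappa$, and $1/n\le\rho_y\le\min\{m_y+1/n,\sqrt{2/n}\}$.

## A Frontier Proofs

### A.1 Proof of Lemma 1

Since $\sum_ja_{jy}\lambda_j/p_j=\delta_y/\mu_y$, every decoder satisfies
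$$\mathbb E\{u_y(R)\mid Y=y'\}=(y'-y)\delta_y/\mu_y.\tag{4}$$
For each $y$, some $y'\in\{0,1\}$ has $|y'-y|\ge1/2$. Hence $\sum_y\mathbb E|u_y|\gtrsim|\delta|$. Also $\|h\|_2\gtrsim1$, because $|\mathbb E(h_j\mid Y=1)|\ge1$ for some $j$. This gives the lower bound.

For the upper bound, let $H=\sum_yy\mu_y\phi_y$, so that $\mathbb E(H\mid Y=y)=y$. The decoder $h^\circ_j=\lambda_jH/p_j$ is bounded and has $u_y=(H-y)\delta_y/\mu_y$. □

### A.2 Proof of Theorem 1

If the procedure's transcripts under $P$ and $P'\in\mathcal P$ are within $\alpha$ in total variation, then honesty implies
$$P\{|\mathrm{CI}|\ge|\theta(P')-\theta(P)|\}\ge1-3\alpha.\tag{5}$$
By the chain rule, for any design, the Kullback–Leibler divergence between transcripts is at most
$$N\,\mathrm{KL}(P_{SR}\|P'_{SR})+n\operatorname*{ess\,sup}\mathrm{KL}(P_{Y|S,R}\|P'_{Y|S,R}).$$
We construct three alternatives with transcript divergence $O(t)$. For a small constant $t>0$, Pinsker's inequality then gives (5) for each.

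**First alternative.** Take $j$ with $|\lambda_j|=1$. Move mass $t/\sqrt N$ in $\pi_j$ from $0$ to $1$, keeping the sensor fixed. Even if every outcome is revealed, the divergence is $O(t^2)$. The parameter moves by $t/\sqrt N$.

**Second alternative.** Let $F_y$ be the law of $R\mid Y=y$. Take $y$ maximizing $|\delta_y|$, take $y'$ with $|y'-y|\ge1/2$, and set $\epsilon=t/n$. For all $j$, make the replacements
$$F_y\to(1-\epsilon)F_y+\epsilon F_{y'},\qquad\pi_j(y)\to\frac{\pi_j(y)}{1-\epsilon},\qquad\pi_j(y')\to\pi_j(y')-\frac{\epsilon\,\pi_j(y)}{1-\epsilon}.$$
The law of $(S,R)$ is unchanged, and $P'\ge\{1-O(\epsilon)\}P$ as measures. Each survey therefore contributes divergence $O(t/n)$. The parameter moves by $|\delta_y||y-y'|\epsilon/(1-\epsilon)\gtrsim t|\delta|/n$.

**Third alternative.** We proceed in four steps.

1. *Duality.* The objective in (1) is a norm on pairs $(h,u)\in L^2\times L^1$. The frontier $\Phi>0$ is the distance from zero to the affine set of pairs generated by decoders. By the Hahn–Banach theorem, there are $b(R)\in\mathbb R^J$ and $e(R)\in\mathbb R^K$ with
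$$\|b\|_2\le N^{-1/2},\qquad|e_y|\le\rho_y,\qquad\mathbb E(b^\top h-e^\top u)=\Phi\ \text{ for every decoder}.$$
So $b-Ae$ is orthogonal to every $h$ with $\mathbb E(hm^\top)=0$. It follows that $b-Ae=Dm$ for a constant matrix $D$, and
$$\Phi=\sum_{j,y}c_{jy}(D_{jy}\mu_y+a_{jy}\mathbb Ee_y).\tag{6}$$
Set $V=-\mathbb E(e\phi^\top)$ and $\tilde b=b-\mathbb E(b\phi^\top)m$. Then $D=AV+\mathbb E(b\phi^\top)$, so
$$|V|\lesssim n^{-1/2},\qquad|D-AV|\lesssim N^{-1/2},\qquad A(Vm+e)=\tilde b.\tag{7}$$
The function $\tilde b$ is the residual from projecting $b$ on $m$. Hence $\|\tilde b\|_2\le N^{-1/2}$. Also $\mathbb E\tilde b=0$, because $\sum_ym_y=1$.

2. *An exactly stable distribution.* Let $\tilde m=m+t(I+tV)^{-1}e$. Since $|V||e|\lesssim1/n\le\rho_y$, we have $|\tilde m_y-m_y|\le C_2t\rho_y$ for a constant $C_2\ge1$. Define
$$Q=I+\frac{4C_2t}{n}\mathbf 1\mathbf 1^\top,\qquad m'=Q\tilde m,\qquad A'=A(I+tV)Q^{-1}.$$
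For small $t$, $\sum_y\tilde m_y\in[1/2,2]$. Therefore
$$m'_y\ge\frac{m_y}2+\frac{C_2t}n,\qquad|m'_y-m_y|\lesssim t\rho_y,\qquad|A'-A|\lesssim\frac t{\sqrt n}.\tag{8}$$
Define $P'(S=j,Y=y,R\in dr)=a'_{jy}m'_y(r)P_R(dr)$. By (7), $A'm'=Am+t\tilde b$, so $P'$ is a probability distribution with shares $p$. Its product form gives $S\perp\!\!\!\perp R\mid Y$. Thus $P'\in\mathcal P$.

3. *Divergence.* The entries of $A'm'$ are bounded below, so $\mathrm{KL}(P_{SR}\|P'_{SR})\lesssim t^2\|\tilde b\|_2^2\le t^2/N$. For nonnegative vectors $q,q'$, the divergence between their normalizations is at most $\sum_y\{(q_y-q'_y)^2/q'_y\}/\sum_yq_y$. Apply this bound with $q_y=a_{jy}m_y$ and $q'_y=a'_{jy}m'_y$. By (8), each survey contributes at most a constant times
$$\frac{t^2}n+\sum_y\frac{t^2(m_y+1/n)}{n(m_y+t/n)}\lesssim\frac tn .$$

4. *Separation.* With $\tilde\delta_y=\delta_y/\mu_y$,
$$\theta(P')=\sum_yy\,\{\tilde\delta^\top(I+tV)Q^{-1}\}_y\,\mathbb Em'_y .$$
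The terms that involve $Q-I$, or at least two factors among $V$ and $e$, total $O(|\delta|/n)$. By (6) and (7), the first-order terms total $t\Phi+O(N^{-1/2})$. Hence
$$\theta(P')-\theta(P)=t\Phi+O(N^{-1/2}+|\delta|/n).$$

If $t\Phi$ exceeds twice the bound on this remainder, use the third alternative. Otherwise $\Phi\lesssim N^{-1/2}+|\delta|/n$, and one of the first two suffices. □

## B Estimation and Inference Proofs

Constants in this appendix may also depend on $d$. Conditional on the images, the pairs $(S_i,Y_i)$ are independent. Each choice in Algorithm 1 uses only the images and data already read. Units whose $(S_i,Y_i)$ have not been used therefore remain independent, with distribution (2).

### B.1 The Pilot

For constants $C_0,C_1\ge1$ chosen below, set $\epsilon_l=C_1\eta\,2^{2^l+l}$ for $l\ge0$. For $l\ge1$, set
$$\gamma_l=\frac\gamma{2Kl^2},\qquad k_l=\max\Big\{2d,\Big\lceil\frac{C_0\epsilon_l}{\gamma_l\epsilon_{l-1}^2}\Big\rceil\Big\}.$$
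Let $l^*$ be the first index with $\epsilon_{l^*}\ge1$, so that $l^*\le\lceil\log_2\log_2n\rceil$. Start from $\hat x_{iy}=1/2$. Run one wave for each $l=l^*,\dots,1$, doing the following for all $y$ simultaneously.

1. For each unvisited unit, set $v_i=\hat x_{iy}+\epsilon_l$ and $t_i=T(R_i)/\sqrt{v_i}$.
2. Visit a set $\mathcal K$ of $k_l$ such units that maximizes the determinant of $\Sigma=\sum_{\mathcal K}t_it_i^\top$, computed on the span of these $t_i$.
3. Regress $Z_{iy}$ on $T(R_i)$ over $\mathcal K$ with weights $1/v_i$. Replace $\hat x_{iy}$ by the fitted value, clipped to $[0,1]$.

**Lemma B.1** (Pilot). For suitable $C_0,C_1$ depending on $(K,d,\alpha)$, and for $n\ge n_0$, the pilot visits at most $n/3$ units. Under Assumption 3, with probability at least $1-\gamma$, all unvisited units satisfy
$$|\hat x_{iy}-x_{iy}|\lesssim\sqrt{\eta(x_{iy}+\eta)},\qquad\hat x_{iy}+\eta\asymp x_{iy}+\eta.\tag{9}$$

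*Proof.* We show by downward induction on $l$ that the unvisited units satisfy
$$|\hat x_{iy}-x_{iy}|\le\tfrac12\sqrt{\epsilon_l(x_{iy}+\epsilon_l)}.\tag{10}$$
This holds initially with $l=l^*$. Suppose it holds at the start of wave $l$. Then $v_i/(x_{iy}+\epsilon_l)\in[1/2,3/2]$.

Let $\ell_i=t_i^\top\Sigma^{-1}t_i$. Some $i'\in\mathcal K$ has $\ell_{i'}\le d/k_l\le1/2$. Exchanging it for $i\notin\mathcal K$ multiplies the determinant by at least $(1-\ell_{i'})(1+\ell_i)$. Maximality therefore gives $\ell_i\le2d/k_l$ for every unvisited $i\notin\mathcal K$.

By Assumption 3, $x_{iy}$ is within $\eta$ of a linear function $\beta^\top T(R_i)$. The vector $\Sigma^{1/2}(\hat\beta-\beta)$ has a noise part and an approximation part. The noise part has second moment at most $2d$, since $x_{iy}/v_i\le2$. The approximation part has norm at most $\eta\sqrt{k_l/\epsilon_l}$. So, with probability at least $1-\gamma_l$, the new error at every unvisited unit is at most
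$$\sqrt{v_i}\left(\frac{2d}{\sqrt{k_l\gamma_l}}+\eta\sqrt{\frac{2d}{\epsilon_l}}\right)+\eta\le\left(\frac{3d}{\sqrt{C_0}}+\frac{\sqrt{3d}+1}{C_1}\right)\sqrt{\epsilon_{l-1}(x_{iy}+\epsilon_{l-1})}.$$
Here we used $v_i\le\frac32(\epsilon_l/\epsilon_{l-1})(x_{iy}+\epsilon_{l-1})$. For large $C_0,C_1$, this is (10) at $l-1$. The total failure probability is at most $K\sum_l\gamma_l\le\gamma$. At $l=0$, (10) gives (9).

Finally, $\epsilon_l/\epsilon_{l-1}^2=2^{2-l}/(C_1\eta)\le2^{2-l}n/C_1$. Hence $K\sum_lk_l\le n/3$ when $C_1$ is large relative to $C_0$ and $n\ge n_0$. □

Steps 2 and 4 each add one wave and at most $n/3$ visits. This proves the budget and wave counts in Theorem 2.

### B.2 Proof of Theorem 2(i)

Condition on the images and the pilot. Let $G$ be the average of $x_i\hat x_i^\top$ over $U_1$. Then $\mathbb E|\hat G-G|^2\le K/n_1$, and (2) gives $\mathbb E|\hat B-WG|^2\le K/N_1$. With probability at least $1-2\gamma$, the pair $(W,G)$ therefore satisfies both inequalities in Step 2, so that $W\in\mathcal W$.

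It remains to bound $|\hat\theta(W)-\theta|$ by $s(W)$. Early stopping always covers $\theta$, so we may analyze Step 4 as if it had no cap. Write $g=g(W)$ and $X_i=X_i(W)$. For $i\in U_2$, (2) gives
$$\mathbb E(h_{iS_i}-X_i\mid\text{images, Steps 1–3})=\sum_{j,y}w_{jy}x_{iy}c_{jy}=g^\top x_i .$$
Moreover, $\mathbb E(g^\top x_i)=\theta$. So $M\{\hat\theta(W)-\theta\}$ is, up to signs, the sum of four terms:

1. the centered sum of $h_{iS_i}$ over $U_2$, with conditional variance at most $\sum|h_i|^2$;
2. the centered sum of $X_i$ over $U_2$, with conditional variance at most $v:=\sum\mathbb EX_i^2$;
3. the martingale $\sum_{I_2\setminus U_2}g^\top(Z_i-x_i)$, with variance at most $M|g|^2$;
4. the sum $\sum_{I_2}(g^\top x_i-\theta)$, with variance at most $M|g|^2$.

Let $\bar X=\max_i|\psi(h_i,W)|/q_i$, which bounds every $|X_i|$. The conditional variance of $\sum X_i^2$ is at most $\bar X^2v$. By Chebyshev's inequality,
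$$v\le\max\Big\{2\sum X_i^2,\ 4\bar X^2/\gamma\Big\}$$
with probability at least $1-\gamma$. Four more applications of Chebyshev's inequality, each at level $\gamma$, give $|\hat\theta(W)-\theta|\le s(W)$. The total failure probability is at most $7\gamma<\alpha$. □

### B.3 Proof of Theorem 2(ii)

Write $\Phi$ for $\Phi_\eta$. Work on the event that (9) holds and $(W,G)$ satisfies the inequalities in Step 2. Its probability is at least $1-3\gamma$. The cap in Step 4 binds with probability at most $6/n\le\gamma$. Below we apply Markov's inequality a bounded number of times, with constants chosen to make the total failure probability at most $\gamma$.

**1. Perturbing the ratios.** We have $\mathbb E(x_ix_i^\top)\succeq\kappa^3I$. Both $G$ and $\Xi:=M^{-1}\sum_{U_2}\hat x_i\hat x_i^\top$ differ from this matrix by $O(N^{-1/2}+n/N+\sqrt\eta)$. For large $C$, the matrix $\Xi$ and every $G'$ allowed in Step 2 thus have bounded inverses. So $\mathcal W$ is compact, its elements have norm $O(1)$, and any $W',W''\in\mathcal W$ satisfy
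$$W'=W''(I+V)+E,\qquad|V|\lesssim n^{-1/2},\qquad|E|\lesssim N^{-1/2}.\tag{11}$$
In particular, $|\bar\delta(W')|\lesssim|\delta|+N^{-1/2}$. We also have the identity
$$\sum_jw''_{jy'}(h_j-c_{jy})=\psi_{y'}(h,W'')+(y'-y)\bar\delta_{y'}(W'').\tag{12}$$
Together, (11) and (12) give
$$|\psi(h,W')-\psi(h,W'')|\lesssim\Omega(h,W'').\tag{13}$$
By Lemma 1 and the Cauchy–Schwarz inequality, any array $(h_i)$ satisfies
$$\frac{\sqrt\eta}M\sum_{U_2}\Omega(h_i,W'')\lesssim\mathcal C(h,W'')+\Phi.\tag{14}$$
Since $n^{-1/2}\le\sqrt\eta$, it follows that
$$\mathcal C(h,W')\lesssim\mathcal C(h,W'')+\Phi.\tag{15}$$

**2. The program in Step 3 has value $O(\Phi)$.** Take a decoder $h^*$ whose objective in (1) is at most $2\Phi$, and let $h_i^*=h^*(R_i)$. Note that $\psi_y(h_i^*,W)=u_y(R_i)/a_{oy}$ and $\mathbb E\{x_{iy}(h^*_{ij}-c_{jy})\}=0$. Markov's inequality and (9) give
$$\sum_{I_2}(1+|h_i^*|^2)\lesssim N^2\Phi^2,\qquad\mathcal C(h^*,W)\lesssim\Phi,\qquad\Big|\frac1M\sum_{I_2}x_{iy}(h^*_{ij}-c_{jy})\Big|\lesssim\Phi .$$
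The array $h^*$ violates the constraints of Step 3 by
$$\Theta_{jy}=\frac1M\sum_{U_2}\hat x_{iy}(h^*_{ij}-c_{jy}).$$
Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ uses $x$ in place of $\hat x$. At most $n$ units of $I_2$ are missing from $U_2$, so Cauchy–Schwarz gives $|\Theta_1|\lesssim\sqrt n\,\Phi$. It also gives $|\Theta_2|\lesssim\sqrt N\Phi$. By (9), (12), and Lemma 1,
$$|W^\top\Theta_2|\lesssim\sqrt\eta\,\Big\{\frac1M\sum_{U_2}|\psi(h^*_i,W)|+|\delta|\Big\}\lesssim\sqrt n\,\Phi .$$
The corrected array $h_i^*-\Theta\Xi^{-1}\hat x_i$ is feasible. The correction adds $O(N^{-1/2}|\Theta|+n^{-1/2}|W^\top\Theta|)=O(\Phi)$ to $\mathcal C(\cdot,W)$. By (15), the minimizer in Step 3 satisfies $\mathcal C(h,\hat W)\lesssim\Phi$.

**3. The half-widths are $O(\Phi)$.** By (14), $\sum z_i\lesssim N\sqrt n\,\Phi$. Since $z_i\lesssim1+|h_i|$, also $\sum z_i^2\lesssim N^2\Phi^2$. Therefore
$$\sum_{U_2}\frac{z_i^2}{q_i}\le\sum z_i^2+\frac6n\Big(\sum z_i\Big)^2\lesssim N^2\Phi^2.\tag{16}$$
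By (13), every $W'\in\mathcal W$ satisfies $|\psi_y(h_i,W')|\lesssim z_i/\sqrt{\hat x_{iy}+\eta}$. Hence
$$\sup_{\mathcal W}\sum X_i(W')^2\lesssim\sum_{U_2}\frac{\xi_iz_i^2}{q_i^2}\sum_y\frac{Z_{iy}}{\hat x_{iy}+\eta}.$$
By (9) and (16), the right side has conditional mean $O(N^2\Phi^2)$.

Next consider the maximum in $s(W')$. If $q_i=1$, then $|\psi(h_i,W')|/q_i\lesssim1+|h_i|\lesssim N\Phi$. If $q_i<1$, the same ratio is $O\{\sum z_{i'}/(n\sqrt\eta)\}=O(N\Phi)$. Since $|g(W')|\lesssim1$, we conclude that $\sup_{\mathcal W}s(W')\lesssim\Phi$.

**4. The centers vary by $O(\Phi)$.** The difference $\hat\theta(W')-\hat\theta(\hat W)$ is linear in $W'-\hat W$. From the compact set $\mathcal W-\hat W$, choose a basis of its span with maximal absolute determinant. By Cramér's rule, every element has coefficients in $[-1,1]$; this is the barycentric spanner of Awerbuch and Kleinberg (2008). It suffices to treat these at most $JK$ elements, which are fixed before Step 4.

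For one of them, let $\Delta_i=\psi(h_i,W')-\psi(h_i,\hat W)$. By (13), $|\Delta_i|\lesssim\Omega(h_i,\hat W)\le z_i$. The pilot units contribute $O(\sqrt n/N)=O(\Phi)$, by (11). The other units contribute $-M^{-1}\sum_{U_2}(\xi_i/q_i)Z_i^\top\Delta_i$. Its conditional variance is $O(\Phi^2)$, by (16). The constraints in Step 3 give $\sum_{U_2}\hat x_i^\top\Delta_i=0$, so its conditional mean has absolute value
$$\Big|\frac1M\sum_{U_2}(x_i-\hat x_i)^\top\Delta_i\Big|\lesssim\frac{\sqrt\eta}M\sum_{U_2}\Omega(h_i,\hat W)\lesssim\Phi .$$
Parts 3 and 4 together bound the length of the interval. □

## C Treatment Arm Proofs

**Lemma C.1** (Unlimited images). For $P\in\mathcal P_\kappa$, $\Phi(n,\infty)$ is the infimum of $\sum_y\mathbb E(\rho_y|v_y|)/\mu_y$ over square-integrable $v(R)\in\mathbb R^K$ such that
$$v+\zeta\in\mathcal V\ \text{ almost surely},\qquad\mathbb E(vL^\top)=\Gamma.\tag{17}$$

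*Proof.* A decoder yields $v_y=\mu_yu_y=\sum_jp_j\pi_j(y)h_j-\zeta_y$, which satisfies (17) by (4). Conversely, let $v$ satisfy (17), and let $v^\circ$ come from the decoder $h^\circ$ of Appendix A.1. Then $v-v^\circ$ takes values in $\mathcal V$ and has mean zero given $Y$. Apply to it a linear right inverse, on $\mathcal V$, of the map $h\mapsto\sum_jp_jh_j\pi_j$. Adding the result to $h^\circ$ gives a decoder that yields $v$. □

### C.1 Proof of Theorem 3

(i) If $\zeta\notin\mathcal V$, then (17) forces $|v|\ge\operatorname{dist}(\zeta,\mathcal V)>0$. Hence $\Phi(n,\infty)\gtrsim n^{-1/2}\,\mathbb E\min_y\sqrt{m_y}$. Lemma 1 gives the upper bound.

(ii) Suppose (3) holds, and write $\Gamma=\sum_kv^k(L^k)^\top$ as a finite sum of such terms. The column of $\Gamma$ at $y'=0$ is $-\zeta$, so $\zeta\in\mathcal V$. Let $B_k$ be the event $|L(R)-L^k|\le\epsilon$, which has positive probability, and let $\bar L^k=\mathbb E(L\mid B_k)$. Then
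$$v=\sum_kv^k\left\{\frac{1_{B_k}}{\Pr(B_k)}+(L^k-\bar L^k)^\top\operatorname{diag}(\mu)\,\phi\right\}$$
satisfies (17). Whenever $v^k_y\ne0$, we have $m_y\le\epsilon$ on $B_k$. So the objective is $O(1/n+\sqrt{\epsilon/n})$. Let $\epsilon\to0$. Lemma 1 gives the matching lower bound.

Conversely, suppose $\Phi(n,\infty)\lesssim1/n$. By (i), $\zeta\in\mathcal V$. So there are $\mathcal V$-valued functions $v^{(n)}$ that satisfy (17) and
$$\mathbb E|v^{(n)}|\lesssim1,\qquad\sum_y\mathbb E\big(\sqrt{L_y}\,|v^{(n)}_y|\big)\lesssim n^{-1/2}.$$
Let $\chi$ be a linear functional that vanishes on the span in (3). On the compact set $\{v\in\mathcal V:|v|=1\}\times\mathcal L$, the continuous function $\chi(vL^\top)$ vanishes wherever $\sum_y\sqrt{L_y}|v_y|$ does. For each $\epsilon>0$ there is therefore $C_\epsilon$ such that
$$|\chi(vL^\top)|\le\epsilon|v|+C_\epsilon\sum_y\sqrt{L_y}\,|v_y|\quad\text{on }\mathcal V\times\mathcal L .$$
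Taking expectations gives $|\chi(\Gamma)|\lesssim\epsilon+C_\epsilon n^{-1/2}$. Let $n\to\infty$ and then $\epsilon\to0$. Thus $\chi(\Gamma)=0$, which proves (3).

(iii) If $\mathcal L$ is finite, take $\epsilon=0$ in the construction above. The resulting decoder does not depend on $(n,N)$, and its objective in (1) is $O(N^{-1/2}+n^{-1})$. Lemma 1 gives the lower bound. □

### C.2 Proof of Corollary 1

(i) Here $\mathcal V$ is spanned by $\delta$ and $\pi_1$. If $\zeta\in\mathcal V$, then $(y-a)\delta_y=b\,\pi_1(y)$ for all $y$ and some constants $a,b$. The vector $\delta$ is nonzero and sums to zero, so it has entries of both signs. Hence $b\ne0$, and
$$\pi_2(y)/\pi_1(y)-1=b/(y-a),$$
with outcome values on both sides of $a$. Since $K\ge3$, one side contains two values. The function $b/(y-a)$ moves strictly in one direction within that side and in the opposite direction across $a$. This contradicts monotonicity.

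(ii) Necessity was shown in Appendix C.1. If $\zeta\in\mathcal V$, then column $y'$ of $\Gamma$ is $y'\delta-\zeta\in\mathcal V$, and its $y'$ entry is zero. Pair it with the element of $\mathcal L$ on axis $y'$.

(iii) When $\mathcal V=\mathbb R^K$, the span in (3) consists of the matrices whose row $y$ lies in $\operatorname{span}\{L\in\mathcal L:L_y=0\}$ for every $y$. □

## D Intermediate Rates and Survey Waves

### D.1 A Family of Sensors

Use the setting of Theorem 4. Let $\pi_j$ put mass $1/2$ on the $j$th largest outcome and $1/4$ on the others. These three vectors are linearly independent, and $\delta_1\ne0$.

Identify each image with a vector $f=(f_0,f_{1/2},f_1)$. A base measure $\nu$ puts unit mass on each of the three *reference images* $(0,0,1)$, $(1,0,1)$, and $(0,1,1)$. It also spreads one unit of mass over countably many *curve images* $(1-s,s,\varphi(s))$, giving each positive mass. Here $s\in[0,1/8]$ and $\varphi(s)\in[0,1]$. Set $b_{jy}=p_j\pi_j(y)/\int f_y\,d\nu$.

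Let $\ell$ be an affine function with $\ell\le\varphi$ at the curve images, and with $|\ell(0)|$ and $|\ell(1)|$ below a small constant. Define
$$f^\ell=\big(f_0,\ f_{1/2},\ f_1-\ell(0)f_0-\ell(1)f_{1/2}\big),\qquad b_j^\ell=\big(b_{j0}+\ell(0)b_{j1},\ b_{j,1/2}+\ell(1)b_{j1},\ b_{j1}\big).$$
Let $P_\ell$ have density $b^\ell_{jy}f^\ell_y$ with respect to $\nu$. On the curve, $f_1^\ell=\varphi(s)-\ell(s)$.

The sum $\sum_yb^\ell_{jy}f^\ell_y\asymp1$ does not depend on $\ell$, so all $P_\ell$ share one law of $(S,R)$. Each is stable and has linearly independent arms. The reference images place each in $\mathcal P_\kappa$ for an absolute $\kappa>0$. Direct calculation gives
$$\theta(P_\ell)=\theta(P_0)-\frac{\delta_1}{\int f_1\,d\nu}\Big\{\ell(0)\!\int\! f_0\,d\nu+\tfrac12\ell(1)\!\int\! f_{1/2}\,d\nu\Big\}=\theta(P_0)-\beta\,\ell(\bar s),\tag{18}$$
where $|\beta|\asymp1$ and $\bar s\ge1/5$ do not depend on $\ell$.

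**Lemma D.1.** If $\varphi-\ell\le1/n$ at two distinct curve images $s,s'$, then $P_\ell$ has $\Phi(n,\infty)\lesssim1/(n|s-s'|)$.

*Proof.* Apply Lemma C.1 with $\mathcal V=\mathbb R^3$. For each $y$, the vector $\int v_yf^\ell\,d\nu$ must equal a given bounded vector whose $y$ entry is zero. For $y\in\{0,\frac12\}$, use the two reference images with $f_y=0$. The cost is $O(1/n)$.

For $y=1$, match the first two entries using $s$ and $s'$. The coefficients are $O(1/|s-s'|)$, and $\rho_1\lesssim1/n$ at both images. The remaining third entry is $O\{1/(n|s-s'|)\}$. Cancel it with the image $(0,0,1)$. □

### D.2 Proof of Proposition 1

Let $a=1/(1-b)\ge2$, $\varphi(s)=s^a$, and $\ell=0$. Place curve images at $0$ and at $2^{-k}$ for $k\ge3$. Lemma D.1 with $s=0$ and $s'\asymp n^{-1/a}$ gives $\Phi(n,\infty)\lesssim n^{-b}$.

For the lower bound, we have $m_{1/2}\lesssim n^b\rho_1$ everywhere. At the reference images, this holds because $\rho_1\gtrsim n^{-1/2}$. On the curve, it follows from $s\le n^{-1/a}\sqrt{ns^a+1}$. By (17), $1\lesssim|\mathbb E(v_1m_{1/2})|\lesssim n^b\,\mathbb E(\rho_1|v_1|)$. □

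### D.3 Proof of Theorem 4

**1. A curve with $r$ scales.** Let $\Lambda_r=\Lambda$ and $\Lambda_{l-1}=\Lambda_l^{11}$, so that $\Lambda_0\le\sqrt n$. Set
$$k_l=\Lambda_l^2,\qquad\Delta_0=\frac18,\qquad\Delta_l=\frac{\Delta_{l-1}}{2k_l},\qquad\sigma_l=\frac{\Lambda_l}{n\Delta_l},\qquad\tau_l=\frac{\sigma_{l-1}}{2k_l}.$$
Then $\sigma_0\le8/\sqrt n$. For $1\le l\le r$ and large $\Lambda$,
$$\tau_l\Delta_l=\frac{\Lambda_l^7}{4n},\qquad\sigma_l\Delta_{l-1}=\frac{2\Lambda_l^3}n,\qquad\sigma_l\le\frac{\tau_l}2,\qquad\sigma_l^2\lesssim\frac1{n\Lambda}.\tag{19}$$

Build a tree of intervals. The root is $[0,\Delta_0]$, with base slope $0$. Cut a level-$(l-1)$ node with base slope $t$ into $2k_l$ blocks of length $\Delta_l$, and give block $i=0,\dots,2k_l-1$ the base slope $t+i\tau_l$. The even blocks are the level-$l$ nodes. The level-$r$ nodes are the leaves.

Let $\varphi(0)=0$, and let $\varphi'$ equal the base slope on every odd block and every leaf. By backward induction, $\varphi'$ lies in $[t,t+\sigma_l]$ on a level-$l$ node with base slope $t$. Hence $\varphi$ is convex. The curve images are the endpoints of the leaves.

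For a leaf $\omega$ with left endpoint $s_\omega$, let $\ell_\omega$ be the line that agrees with $\varphi$ on $\omega$. Let
$$\ell'_\omega(s)=\ell_\omega(s)-\sigma_r(s-s_\omega).$$
Write $\omega_l$ for the level-$l$ ancestor of $\omega$. A curve image $s\in\omega_{i-1}\setminus\omega_i$ is separated from $\omega$ by an odd block of length $\Delta_i$. On that block, $\varphi'$ differs from the slope of $\ell_\omega$ by at least $\tau_i/2$. Also $|\ell'_\omega(s)-\ell_\omega(s)|\le\sigma_i\Delta_{i-1}$. By convexity and (19),
$$\varphi(s)-\ell(s)\ge\frac{\Lambda_i^7}{16n}\quad\text{for }\ell\in\{\ell_\omega,\ell'_\omega\}.\tag{20}$$
Both lines lie weakly below $\varphi$ on $\omega$ itself, and their coefficients are $O(n^{-1/2})$. So both define distributions in the family.

By Lemma D.1, $P_{\ell_\omega}$ has $\Phi(n,\infty)\lesssim1/(n\Delta_r)$. There are finitely many leaves, so the same bound holds for $\Phi(n,N)$ once $N$ is large. By (18),
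$$|\theta(P_{\ell'_\omega})-\theta(P_{\ell_\omega})|\gtrsim\sigma_r=\frac\Lambda{n\Delta_r}\gtrsim\Lambda\,\Phi(n,N).\tag{21}$$

**2. Answers that reveal one level per wave.** Let $\bar\ell_l$ be the line of the leftmost leaf in $\omega_l$. Define an artificial transcript distribution $Q_\omega$ as follows. The pairs $(S_i,R_i)$ have their common law. In wave $l$, answers are drawn from $P_{\bar\ell_l}(Y\mid S,R)$, conditioned on $Y\ne1$ when the image lies in $\omega_l$.

Fix $\ell\in\{\ell_\omega,\ell'_\omega\}$. We bound the divergence of one artificial answer in wave $l$ from the answer under $P_\ell$. The slopes of $\ell$ and $\bar\ell_l$ differ by at most $2\sigma_l$, and their values at $s_\omega$ differ by at most $\sigma_l\Delta_l$. The resulting changes in $b^\ell$, and in $f^\ell$ at the reference images, contribute $O(\sigma_l^2)=O\{1/(n\Lambda)\}$ by the chi-squared bound. At curve images there is one further term.

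- If $s\in\omega_{i-1}\setminus\omega_i$ with $i\le l$, then $|\ell(s)-\bar\ell_l(s)|\le3\sigma_i\Delta_{i-1}=6\Lambda_i^3/n$. By (20), the chi-squared term for $Y=1$ is $O\{1/(n\Lambda_i)\}$.
- If $s\in\omega_l$, then $\varphi(s)-\ell(s)\le2\sigma_l\Delta_l$. The conditioning costs $-\log P_\ell(Y\ne1\mid S,R)=O(\Lambda_l/n)$.

Each answer in wave $l$ therefore contributes at most a constant times
$$\frac1{n\Lambda}+\frac{\Lambda_l}n\,1\{\text{its image lies in }\omega_l\}.$$

**3. Averaging over leaves.** Draw $\omega$ uniformly. Under $Q_\omega$, everything observed before wave $l$ depends on $\omega$ only through $\omega_{l-1}$. Given this history and $\omega_{l-1}$, the node $\omega_l$ is uniform among $k_l$ disjoint children. So the expected number of wave-$l$ surveys with images in $\omega_l$ is at most $n/k_l$.

By the chain rule, for either choice of $\ell$, the divergence of $Q_\omega$ from the transcript under $P_\ell$ has average at most a constant times
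$$\frac1\Lambda+\sum_{l=1}^r\frac{\Lambda_l}{k_l}=\frac1\Lambda+\sum_{l=1}^r\frac1{\Lambda_l}\lesssim\frac1\Lambda .$$
Some leaf makes both divergences $O(1/\Lambda)$. By Pinsker's inequality and the triangle inequality, the transcripts under $P_{\ell_\omega}$ and $P_{\ell'_\omega}$ are within $\alpha$ in total variation when $C$ is large. Now (5) and (21) prove the theorem, for the family $\{P_{\ell_\omega}\}$. □
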